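# The Approximation Threshold of Multi-Link Channel Allocation: When Ignoring the Carrier-Sensing Graph Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Link Operation (MLO) lets a WiFi 7 station use several channels at once, and recent work searches the exponentially many link configurations with bandits and language models. This paper asks how much any efficient search can guarantee beyond a rule that never looks at the carrier-sensing graph. In the ideal CSMA model the answer is nothing, to leading order. Consider $N$ stations, access intensity $\rho$, and rates $c_1<\dots<c_R$, and put $c_0=0$. Let $\theta=\rho/((1+\rho)\ln(1+\rho))$ and $\kappa=\sum_h(1-c_{h-1}/c_h)$. A random rate threshold comes within a factor $(1+o(1))\kappa\theta\ln N$ of the optimal throughput. Unless NP = RP, no randomized polynomial-time algorithm improves the leading constant, even with full knowledge of the network. For deterministic static allocation with one channel per band, the threshold is $(c_R/c_1)\theta\ln N$, and turning every link on attains it. If there is also only one rate, the threshold on graphs of large constant degree $\Delta$ is $(1+o(1))\theta\ln\Delta$.

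## I. Introduction

In the Simultaneous Transmit and Receive (STR) mode of IEEE 802.11be, each link of a station (STA) contends independently through Carrier Sense Multiple Access (CSMA). Lian, Tong, Zhang, and Fu [1] model this by a product-form distribution on each channel. They ask which links should be enabled to maximize total throughput. Their BAI-MCTS and LLM-BAI-MCTS algorithms treat each joint configuration as a bandit arm, which gives $7^N$ arms for three channels.

One arm needs no search: every STA can enable every link. This arm is not always optimal, since one transmitter may silence several others that could have transmitted together. It is not among the baselines of [1], and it raises a natural question. *How much can be lost by ignoring the carrier-sensing graph, and how much of that loss can an efficient coordinator be guaranteed to recover?*

The main contributions are the following.

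- We give two graph-oblivious rules, one static and one dynamic, whose loss is logarithmic in the maximum degree (Theorem 1).
- We prove that, as functions of $N$, both guarantees are optimal in their classes unless NP = RP. This includes the leading constant, for every fixed access intensity and rate table (Theorems 2 and 3).
- For equal rates and one channel per band, we prove the same optimality on graphs of large constant degree (Theorem 4).

Section II reviews related work, and Sections III and IV give the model and the problem. Sections V and VI state the guarantees and the lower bounds. Section VII evaluates the constants, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

The ideal CSMA distribution [2] is the hard-core model on the carrier-sensing graph. Cheung et al. [3] showed that deriving the system throughput of static 802.11 networks is hard, even approximately. Galanis et al. [4] proved hardness of approximating the average independent set size. These results concern computing a *value*, which here is much harder than finding a good *allocation*. Andriantiana et al. [5] observed that deleting a vertex can increase the average independent set size. Our guarantees build on known occupancy inequalities collected in [6].

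Choosing a subset to maximize a Gibbs expectation also arises in assortment optimization. Vasilyev et al. [7] proved NP-hardness for Ising models, and He et al. [8] proved $N^{1-\epsilon}$-hardness for general multi-purchase logit models. Theorem 1 shows that CSMA with a fixed intensity and rate table is far more tractable. The threshold decomposition and the constant $\kappa$ are those of Berbeglia and Joret [9]. Their analysis assumes that adding an option never helps another one, which fails for CSMA. The closest result in spirit is Roughgarden's theorem that keeping every edge is an optimal approximation algorithm for selfish-routing network design [10]. To our knowledge, no approximation threshold was known for product-form CSMA allocation on general graphs.

Our reductions use the FGLSS graph [11] with expander walks [12], a random-graph property in the style of Bollobás [13], and list pruning as in work on membership-comparable sets [14]. The new ingredient is a construction in which many small independent sets take almost all the stationary probability from one hidden large set. An algorithm can prevent this only by revealing roughly where that set is.

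## III. System Model

There is a set $V$ of $N$ STAs, and there are $l$ bands with $Q$ channels each. Channel $x$ has a carrier-sensing graph $G_x$ on $V$, with all degrees at most $\Delta$. On each channel, each STA has a rate in $\{c_1<\dots<c_R\}$. The integers $l,Q$ and the positive rationals $\rho,c_1,\dots,c_R$ are fixed constants.

For a graph $F$, let $\alpha(F)$ be its independence number and let

$$Z(F)=\sum_{I\text{ independent in }F}\rho^{|I|}.$$

In stationarity, the active set is $I$ with probability $\rho^{|I|}/Z(F)$. Write $m(F)=\mathbb E|I|$. If the STAs in $S$ enable channel $x$, its throughput $\mathcal T_x(S)$ is the expected total rate of $I$ for the induced graph $F=G_x[S]$.

This is the STR model of [1] in the case where a link's rate does not depend on which non-conflicting links are active. Lower bounds for this case apply to the general model. If interference can reduce rates by a factor of at most $r$, our guarantees weaken by at most the factor $r$.

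## IV. Problem Formulation

An *allocation* gives each STA at most one channel in each band. Its throughput is $\sum_x\mathcal T_x(S_x)$, where $S_x$ is the set of STAs on channel $x$. Let OPT be the maximum throughput. All results also hold under the weaker constraint of at most $l$ links per STA.

We distinguish two classes of algorithms. Both receive all graphs and rates as input.

- A **static algorithm** is deterministic, runs in polynomial time, and outputs one allocation. Its performance is the throughput of that allocation.
- A **dynamic algorithm** is randomized, runs in polynomial time, and outputs one allocation per time slot, as in [1]. Its performance is the expected average throughput. By picking a uniformly random slot, we may assume that it outputs a single random allocation.

An algorithm has *ratio* $\gamma$ if its performance is at least $\mathrm{OPT}/\gamma$. With $c_0=0$, define

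$$\theta=\frac{\rho}{(1+\rho)\ln(1+\rho)},\qquad \kappa=\sum_{h=1}^R\Big(1-\frac{c_{h-1}}{c_h}\Big),\qquad \beta=\theta\big(1+\ln(1+(\Delta+1)\rho)\big).$$

## V. The Graph-Oblivious Algorithms

### A. The Two Rules

When $Q=1$, the **All-On** rule enables every link. The second rule applies to every $Q$. It needs only an upper bound on the degrees, such as $\Delta=N-1$.

**Algorithm 1: Random-Threshold**

1. Draw $h\in[R]$ with probability $(1-c_{h-1}/c_h)/\kappa$.
2. With probability $\beta/(\beta+Q\ln Q)$, let each STA independently join a uniformly random channel in each band.
3. Otherwise, draw $p\in[1/Q,1]$ with density $1/(p\ln Q)$, and draw one uniformly random channel per band. Each STA joins each drawn channel independently with probability $p$.
4. Disable all links of rate below $c_h$.

When $Q=1$, this rule simply shares time among $R$ allocations.

### B. Theoretical Analysis

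**Theorem 1.** *Random-Threshold has ratio $\kappa(\beta+Q\ln Q)$. If $Q=1$, All-On has ratio $(c_R/c_1)\beta$.*

*Proof.* See Appendix A. ∎

**Remark.** For one channel with unit rates, $\frac{\rho}{1+\rho}\alpha(G)\le\mathrm{OPT}\le\alpha(G)$. Estimating OPT within $N^{1-\epsilon}$ is therefore NP-hard [15], although All-On attains it within $O(\log N)$. There is no contradiction, because the throughput of All-On is itself hard to estimate.

## VI. Optimality of the Algorithms

### A. Lower Bounds

In the following theorems, fix $\epsilon\in(0,1)$ and assume NP ≠ RP.

**Theorem 2.** *No dynamic algorithm has ratio $(1-\epsilon)\kappa\theta\ln N$ on all sufficiently large networks.*

*Proof.* See Appendices B and C. ∎

**Theorem 3.** *No static algorithm has ratio $(1-\epsilon)(c_R/c_1)\theta\ln N$ on all sufficiently large networks.*

*Proof.* See Appendix D. ∎

**Theorem 4.** *Let $R=Q=1$. For every sufficiently large constant $\Delta$, no dynamic algorithm has ratio $(1-\epsilon)\theta\ln\Delta$ on all networks with degrees at most $\Delta$.*

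*Proof.* See Appendix E. ∎

**Remark.** The network does not change over time, so OPT is attained by a single allocation. Even so, for $Q=1$ time sharing improves the best efficient guarantee by the asymptotic factor $c_R/(c_1\kappa)$. This benefit is purely computational.

**Remark.** Polynomially many CSMA events can be simulated in randomized polynomial time. Theorems 2 and 4 therefore cover polynomial-time learners that observe such events, with or without a fixed language model. They do not cover a learner that receives exact stationary throughputs for free.

### B. Intuition

A standard reduction would evaluate the allocation returned by the algorithm. We cannot do that, so we use only which links the allocation enables.

We encode $L$ formulas as $L$ blocks of STAs. A satisfiable block contains an independent set of size slightly below $a\ln L/\ln(1+\rho)$. Sets that mix blocks have size at most $a$, but there are roughly $L^a$ of them. If the allocation keeps many blocks, the mixed sets dominate the stationary distribution and the throughput is about $a$. To do better, the algorithm must discard most blocks and keep the satisfiable one. Repeating this selection solves SAT.

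## VII. Numerical Results

The values in this section come from the formulas and involve no simulation. Table I gives the optimal coefficient of $\ln N$ for $Q=1$. Its last two columns use the rates $\{20,50,100,150\}$ Mbps of [1], for which $\kappa=73/30$.

**Table I. Optimal coefficient of $\ln N$**

| $\rho$ | One rate | Four rates, static | Four rates, dynamic |
|---|---|---|---|
| 0.1 | 0.95 | 7.15 | 2.32 |
| 1 | 0.72 | 5.41 | 1.76 |
| 10 | 0.38 | 2.84 | 0.92 |

At the intensity $\rho=1$ used in [1], the static and dynamic thresholds are $\frac{15}{4}\log_2N$ and $\frac{73}{60}\log_2N$. The latter is attained by playing four arms in the proportions $30:18:15:10$.

All-On can lose throughput in small networks too. Take $\rho=1$ and unit rates, and join a clique of 20 STAs completely to 4 mutually non-adjacent STAs. All-On yields $13/9$, whereas disabling the clique yields $2$.

## VIII. Conclusions and Discussions

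This paper determined the approximation threshold of multi-link channel allocation in ideal CSMA networks. Rules that ignore the carrier-sensing graph attain it.

The results have several limitations. First, they are asymptotic and worst-case, and the hard graphs are not geometric. They leave room for useful gains in small or structured deployments. Second, we have not determined the constant-degree threshold for several rates, or the static threshold for $Q>1$. Third, the formulation in [1] permits idle STAs, while its experiments require at least one link per STA. Under that requirement, All-On remains feasible, and Theorems 2 and 3 still hold for $l\ge2$ because unused STAs can be placed on one of the complete-graph channels of Appendix C. Random-Threshold, however, may leave a STA idle.

## Appendix A: Proof of Theorem 1

Let $F$ have $n\ge1$ vertices and degrees at most $\Delta$. We use three known inequalities [6, Theorems 1.2 and 1.10]:

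$$\frac{m(F)}{\theta}\le\ln Z(F)\le m(F)\ln\frac{e\rho n}{m(F)},\qquad m(F)\ge\frac{n\rho}{1+(\Delta+1)\rho}.\tag{1}$$

The first is due to Campos and Samotij. The second is due to Shearer and to Davies, Kang, Pirot, and Sereni. The third follows from work of Cutler and Radcliffe. Together they give

$$m(F)\le\theta\ln Z(F)\le\beta\,m(F).\tag{2}$$

Fix a channel with graph $G$, and any $S\subseteq V$. It suffices to compare $\mathcal T(S)$ with each rule's throughput on this channel. Since $Z$ increases when vertices are added,

$$\mathcal T(S)\le c_R\theta\ln Z(G)\le c_R\beta\,m(G)\le(c_R/c_1)\beta\,\mathcal T(V).$$

This proves the claim for All-On.

Next, let $V_h$ be the set of STAs of rate at least $c_h$, and draw $I$ from the stationary distribution on $G[S]$. Given $I\setminus V_h$, the set $I\cap V_h$ has the stationary distribution of an induced subgraph of $G[V_h]$. By (2),

$$\mathcal T(S)=\sum_h(c_h-c_{h-1})\,\mathbb E|I\cap V_h|\le\sum_h(c_h-c_{h-1})\,\theta\ln Z(G[V_h]).\tag{3}$$

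Let $U$ contain each vertex of $V_h$ independently with probability $p$. Put $f(p)=\mathbb E\ln Z(G[U])$ and $M_h(p)=\mathbb E\,m(G[U])$. Let $q_v\le\rho/(1+\rho)$ be the probability that $v$ is active in $G[U]$. Differentiation gives

$$pf'(p)=\mathbb E\sum_{v\in U}\ln\frac{Z(G[U])}{Z(G[U\setminus\{v\}])}=\mathbb E\sum_{v\in U}\ln\frac1{1-q_v}\le\frac{M_h(p)}\theta .$$

The inequality holds because $-\ln(1-q)/q$ is increasing and equals $1/\theta$ at $q=\rho/(1+\rho)$. Integrating from $1/Q$ to $1$ and bounding $f(1/Q)$ by (2), we obtain

$$\theta\ln Z(G[V_h])\le A_h:=\beta M_h(1/Q)+\int_{1/Q}^1M_h(p)\frac{dp}{p}.\tag{4}$$

Given $h$, Algorithm 1 has expected throughput at least $c_hA_h/(\beta+Q\ln Q)$ on this channel. Averaging over $h$ gives at least

$$\frac{\sum_h(c_h-c_{h-1})A_h}{\kappa(\beta+Q\ln Q)}\ge\frac{\mathcal T(S)}{\kappa(\beta+Q\ln Q)},$$

by (3) and (4). ∎

## Appendix B: Three Lemmas

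From now on, scale the rates so that $c_1=1$. Fix $0<\eta\le\epsilon/22$ with $1/\eta$ an integer. Implicit constants may depend on $\epsilon$, $\eta$, and the model constants. Real parameters are computed to polynomially many bits, and the slack in our inequalities absorbs the rounding.

We use the following standard facts about expanders [16], [17]. For all $n$ and $0<\gamma\le1/2$, one can efficiently construct a regular multigraph on $n$ vertices, of degree $\mathrm{poly}(1/\gamma)$, whose nontrivial normalized eigenvalues have modulus at most $\gamma$. In this multigraph:

- A $q$-step random walk from a uniform start stays inside a set of density $\sigma$ with probability at most $(\sigma+\gamma)^q$.
- Any two sets of size greater than $\gamma n$ are joined by an edge, possibly a loop.

**Lemma 1 (gap graphs).** *There is an absolute integer $b$ with the following property. Given a CNF formula $\varphi$ of length at most $s$, and integers $g\ge2$ and $k\ge(sg)^b$, one can construct a nonempty graph $H$ in time $\mathrm{poly}(k)$. Its vertices are partitioned into $k$ possibly empty cliques, called positions, and:*

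1. *all degrees and position sizes are at most $g^b$;*
2. *$\alpha(H)=k$ if $\varphi$ is satisfiable, and $\alpha(H)\le k/g$ otherwise;*
3. *if $S$ meets at most $t$ positions, then $Z(H[S])\le2^{k/g}(1+\rho)^t$.*

*Proof.* By the PCP theorem in the form of [18], we may transform $\varphi$ into a 3-CNF formula with $n=\mathrm{poly}(s)$ clauses in which each variable occurs exactly five times. Satisfiability is preserved. If $\varphi$ is unsatisfiable, every assignment violates at least a fraction $\delta$ of the clauses, where $\delta>0$ is absolute.

Place a $d$-regular expander with $\gamma=\delta/2$ on the clauses. Choose $q=O(\log g)$ with $(1-\delta/2)^q\le1/(2g)$ and $d^q\ge g$. There are $k_0=nd^q$ walks of $q$ steps. For each walk, create a position whose vertices are the assignments to the variables of its clauses that satisfy all those clauses. Join inconsistent assignments.

The resulting graph has independence number $k_0$ in the satisfiable case and at most $k_0/(2g)$ otherwise. Its positions have at most $7^{q+1}$ vertices, and its degrees are at most $15(q+1)^2d^q7^{q+1}$. Each maximal independent set consists of all vertices consistent with some full assignment. Hence there are at most $2^n\le2^{k_0/g}$ maximal independent sets.

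Choose $b$ so that item 1 holds and $k>2gk_0$. Let $H$ consist of $\lfloor(k-1)/k_0\rfloor$ disjoint copies of this graph, with between $1$ and $k_0$ isolated vertices forming the remaining positions. Item 2 follows because $k/(2g)+k_0\le k/g$. Item 3 follows because $H$ has at most $2^{k/g}$ maximal independent sets, each meeting $S$ in at most $t$ vertices. ∎

**Lemma 2 (decoy graphs).** *Let $a\le u$ be positive integers and $L=u^{1/\eta^2}$. In randomized time $\mathrm{poly}(L)$ one can construct a graph $B$ on $[L]$ such that, with probability tending to $1$ as $a\to\infty$,*

$$\alpha(B)\le a,\qquad Z(B[W])\ge L^{(1-7\eta)a}\quad\text{for all }W\text{ with }|W|\ge2L/u.$$

*Proof.* Put $n=u^{1/\eta}$. Let $B_0$ be a random graph on $[n]$ in which each pair is independently a *non-edge* with probability $n^{-2/a}$. The expected number of independent $(a+1)$-sets is at most $1/(a+1)!$.

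Let $t=\lfloor(1-4\eta)a\rfloor$, and fix a set of $n/u=n^{1-\eta}$ vertices. Let $Y$ count its independent $t$-subsets. Janson's inequality [19, Theorem 2.14] gives

$$\mathbb P(Y=0)\le\exp\big(-(\mathbb EY)^2/(2\Gamma)\big).$$

Here $\Gamma$ is the expected number of ordered pairs of such subsets, possibly equal, that share at least two vertices. Two uniform $t$-subsets share $i$ vertices with probability at most $(t^2/n^{1-\eta})^i$. Since $t\le n^\eta$,

$$\frac{\Gamma}{(\mathbb EY)^2}\le\sum_{i=2}^t\Big(\frac{t^2}{n^{1-\eta}}\Big)^in^{i(i-1)/a}\le\sum_{i=2}^tn^{-i(1-3\eta-(i-1)/a)}.$$

The function $i(1-3\eta-(i-1)/a)$ is concave. For large $a$ it is at least $3/2$ at both $i=2$ and $i=t$. Thus $\mathbb P(Y=0)\le\exp(-n^{3/2-\eta}/2)$. By a union bound over at most $2^n$ sets, with high probability every set of $n/u$ vertices contains an independent $t$-set.

Obtain $B$ by replacing each vertex of $B_0$ with a clique of size $L/n$ and each edge with a complete bipartite graph. Then $\alpha(B)=\alpha(B_0)$. If $|W|\ge2L/u$, at least $n/u$ cliques contain $L/(nu)$ or more elements of $W$, since otherwise $|W|<L/u+L/u$. Some $t$ of these cliques are mutually non-adjacent. As $L/(nu)\ge L^{1-2\eta}$, for large $a$ we get

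$$Z(B[W])\ge(\rho L^{1-2\eta})^t\ge L^{(1-7\eta)a}.\qquad∎$$

**Lemma 3 (pruning).** *Let $L=L(s)$ be polynomially bounded and efficiently computable, with $\lambda:=\ln L\ge2$. Suppose a randomized polynomial-time procedure maps any $L$ formulas of length at most $s$ to a list $\Lambda\subseteq[L]$ with $|\Lambda|\le L/\lambda^3$. Suppose that $\mathbb P(j\in\Lambda)\ge2/\lambda^2$ whenever the $j$-th formula is the only satisfiable one. Then NP = RP.*

*Proof.* Run the procedure $J=\lceil8s\lambda^2\rceil$ times, and keep the indices listed at least $J/\lambda^2$ times. At most $L/\lambda\le L/2$ indices are kept. By the Chernoff bound, $j$ is lost with probability at most $e^{-2s}$.

Now take a formula of length $s$ with at most one satisfying assignment. Maintain at most $L/2$ of its restrictions, given by distinct assignments to an initial segment of the variables. In each round, split every restriction on the next variable. Pad the collection to $L$ formulas with unsatisfiable ones, prune as above, and drop the padding.

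After at most $s$ rounds, test the surviving full assignments. If a satisfying assignment exists, it is found with probability at least $1-se^{-2s}>1/2$. By the Valiant–Vazirani theorem [20], such an algorithm implies NP = RP. ∎

## Appendix C: Proof of Theorem 2

Let $\varphi_1,\dots,\varphi_L$ be formulas of length at most $s$, where

$$a=\max\{a_0,s^{2b}\},\qquad u=a^2,\qquad L=u^{1/\eta^2},\qquad\lambda=\ln L=\frac{2\ln a}{\eta^2},$$

and $a_0$ is a sufficiently large integer constant.

**The block graph.** We first describe a construction that is also used in Appendix D. Suppose we have graphs $H_1,\dots,H_L$, called *blocks*, whose positions are indexed by a common set $\Pi$. Suppose each $\pi\in\Pi$ has a decoy graph $B_\pi$ on $[L]$ that satisfies Lemma 2 with parameter $a_\pi$.

Start with the disjoint union of the blocks. Join every vertex of block $i$ to every vertex of block $i'\ne i$, **unless** the two vertices have the same position $\pi$ and $i,i'$ are non-adjacent in $B_\pi$. Call the result $G$.

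**(G1)** *An independent set that meets two blocks lies in a single position $\pi$ and has at most $a_\pi$ vertices.*

Indeed, two of its vertices in different blocks share a position. Every other vertex differs in block from one of these two, so it has that position too. Positions are cliques within each block, so the vertices lie in distinct blocks. These blocks form an independent set of $B_\pi$.

For a vertex set $S$, let $W_\pi$ be the set of blocks in which $S$ has a vertex at position $\pi$. Call $\pi$ *popular* if $|W_\pi|\ge2L/u$. Taking one such vertex from each block of $W_\pi$ induces a copy of $B_\pi[W_\pi]$. Hence:

**(G2)** *If $\pi$ is popular, then $Z(G[S])\ge L^{(1-7\eta)a_\pi}$.*

Let $\Lambda(S)$ be the union of the sets $W_\pi$ over all unpopular $\pi$. In both applications, $|\Pi|=O(a\lambda^3)$, and each block has at most $\mathrm{poly}(\lambda)$ vertices per position. Therefore

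$$|\Lambda(S)|\le2|\Pi|L/u\le L/\lambda^3,\qquad\lambda\le\ln N\le(1+\eta)\lambda.\tag{5}$$

The graph $G$ is placed on one channel. Every other channel has the complete graph and rate $1$. These channels together contribute less than $C:=lQ$ to any allocation.

**The instance.** Put $a_h=\lfloor a/c_h\rfloor$ for $h\in[R]$, and $a_{R+1}=0$. Let $g=\lceil\lambda^2\rceil$ and

$$k_h=\Big\lfloor\frac{(1-9\eta)(a_h-a_{h+1})\lambda}{\ln(1+\rho)}\Big\rfloor,\qquad K=\sum_hk_h.$$

Each $k_h$ is $\Theta(a\lambda)$, so $k_h\ge(sg)^b$. Block $H_i$ is the disjoint union, over $h$, of the gap graphs of $\varphi_i$ with parameters $g,k_h$. The $h$-th part is called *class $h$*. Its vertices have rate $c_h$, and its positions all use one decoy graph with parameter $a_h$.

All $R$ decoy graphs satisfy Lemma 2 with probability at least $1/2$. Condition on this event, and suppose that only $\varphi_j$ is satisfiable.

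**The optimum.** Enabling a maximum independent set of $H_j$ gives

$$\mathrm{OPT}\ge\frac{\rho}{1+\rho}\sum_hc_hk_h\ge(1-10\eta)\kappa\theta a\lambda,$$

because $\sum_hc_h(a_h-a_{h+1})=\kappa a+O(1)$. By (5), an algorithm with the stated ratio has expected throughput at least

$$\frac{1-10\eta}{(1-\epsilon)(1+\eta)}\,a\ge\Big(1+\frac\epsilon2\Big)a.\tag{6}$$

**Allocations that do not reveal $j$.** Let $S$ be the set that the algorithm enables on $G$. We claim that

$$j\notin\Lambda(S)\quad\Longrightarrow\quad\mathcal T(S)\le a+1.\tag{7}$$

By (G1), an independent set meeting two blocks lies in some class $h$ and has total rate at most $c_ha_h\le a$. An independent set inside an unsatisfiable block has total rate at most $c_RK/g\le a$. So only subsets of $S_j:=S\cap V(H_j)$ can have rate above $a$. This proves (7) when $S_j$ is empty.

Otherwise, let $h$ be the lowest class that $S_j$ meets. Since $j\notin\Lambda(S)$, every position met by $S_j$ is popular. Thus (G2) gives $Z(G[S])\ge L^{(1-7\eta)a_h}$. On the other hand, Lemma 1(3) gives

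$$Z(G[S_j])\le2^{K/g}(1+\rho)^{k_h+\dots+k_R}\le2^{K/g}L^{(1-9\eta)a_h}\le L^{(1-8\eta)a_h}.$$

The active set therefore lies in $S_j$ with probability at most $L^{-\eta a_h}$. Hence $\mathcal T(S)\le a+c_RKL^{-\eta a_h}\le a+1$, which proves (7).

**Conclusion.** Every $S$ satisfies $\mathcal T(S)\le c_RK$. By (6) and (7),

$$\mathbb P(j\in\Lambda(S))\ge\frac{\epsilon a/2-1-C}{c_RK}=\Omega(1/\lambda).$$

Removing the conditioning costs at most a factor $2$, so the probability remains at least $2/\lambda^2$. The list-size bound in (5) holds for all inputs and all outcomes. Lemma 3 now gives NP = RP. ∎

## Appendix D: Proof of Theorem 3

Keep $a,u,L,\lambda$ as in Appendix C, and put $g=\lceil\lambda^3\rceil$ and $k=ga$. Let $H_i$ be the gap graph of $\varphi_i$ with parameters $g,k$, and give all its vertices rate $1$. Form the block graph, using a single decoy graph $B$ with parameter $a$.

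Add an independent set $F$ of

$$f=\lfloor(1-8\eta)a\lambda/\ln(1+\rho)\rfloor$$

vertices of rate $c_R$, each joined to every block vertex. The other channels are complete as before, and (5) still holds. Assume that $B$ satisfies Lemma 2. By (G1) and Lemma 1(2), an independent set of total rate above $a$ lies in $F$ or in a satisfiable block.

Let $S$ be the set enabled on this channel by a static algorithm with the stated ratio. There are two cases.

*No formula is satisfiable.* Enabling only $F$ shows that $\mathrm{OPT}\ge(1-10\eta)c_R\theta a\lambda$. As in (6), the algorithm obtains at least $(1+\epsilon/2)a$. Suppose some position were popular. By (G2), the active set would lie in $F$ with probability at most

$$(1+\rho)^f/L^{(1-7\eta)a}\le L^{-\eta a}.$$

The total throughput would then be at most $a+1+C$, a contradiction. So no position is popular.

*Some formula is satisfiable.* Now $\mathrm{OPT}\ge k\rho/(1+\rho)$, so the algorithm obtains $\Omega(a\lambda^2)$. This exceeds $C+\max\{a,c_Rf\}=O(a\lambda)$, so $S$ meets a satisfiable block. Hence either some position is popular, or $\Lambda(S)$ contains a satisfiable block.

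To decide an arbitrary formula, sample $B$ once and run the splitting procedure from Lemma 3. In each round, accept if a popular position appears. Otherwise keep only the formulas in $\Lambda(S)$, of which there are at most $L/2$. At the end, accept if and only if a surviving assignment is satisfying.

By the two cases, the answer is correct whenever $B$ satisfies Lemma 2. Thus SAT is in BPP, and self-reducibility gives NP = RP. ∎

## Appendix E: Proof of Theorem 4

We may assume $l=1$. To see this, put the same graph on every channel and return the algorithm's choice on a uniformly random channel. Since $Q=1$, the channels are decoupled and the ratio is preserved.

**The instance.** Set

$$L=\lfloor\Delta^{1-\eta}\rfloor,\quad\lambda=\ln L,\quad g=\lceil\lambda^5\rceil,\quad D=\Big\lfloor\frac{(1-\eta)\lambda}{\ln(1+\rho)}\Big\rfloor,\quad a=\max\{L,(sg)^b\}.$$

Put $k=Da$ and $\xi=k/g=O(a/\lambda^4)$. Asymptotic notation below refers to $\Delta\to\infty$, uniformly in $s$.

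Let block $H_i$ be the gap graph of $\varphi_i$ with parameters $g,k$. Index the positions by $(d,y)\in[D]\times[a]$, and call $d$ the *layer* and $y$ the *column*. Let $X$ be an expander on $[a]$ with $\gamma=1/(2g)$. Form $G$ by joining two vertices in different blocks when either

- they have the same position, or
- their layers differ and their columns are joined in $X$, counting loops.

All degrees are at most $L\cdot\mathrm{poly}(\lambda)\le\Delta$. Every independent set has at most one vertex per position. Suppose that only $\varphi_j$ is satisfiable.

**Large independent sets lie mostly in block $j$.** Let $I$ be independent. Any subset of $I$ of size at least $\xi$ occupies at least $\xi/D=a/g$ columns. By expansion, $I$ cannot contain two such subsets that have neither a block nor a layer in common.

Call $I$ *heavy* if $|I|>a+2\xi$. Suppose some layer $d$ contains at least $3\xi$ vertices of $I$ outside block $j$. Each block other than $j$ contributes at most $\xi$ vertices. So we can split all the blocks into two groups, each contributing at least $\xi$ vertices to layer $d$. By the previous paragraph, each group has fewer than $\xi$ vertices of $I$ outside layer $d$. Hence $I$ is not heavy.

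A heavy set therefore has at most $z=\lceil3\xi D\rceil=O(a/\lambda^3)$ vertices outside block $j$. The graph has at most $Lkg^b$ vertices, so

$$\sum_{A\subseteq V(G):\,|A|\le z}\rho^{|A|}\le\big(e(1+\rho)Lkg^b/z\big)^z=e^{O(z\lambda)}=e^{o(a)}.\tag{8}$$

**The list.** Define $W_\pi$ as in Appendix C. Now call $\pi$ *popular* if $|W_\pi|\ge w:=\lceil L/\lambda^6\rceil$. Let $\Lambda(S)$ consist of the blocks that belong to $W_\pi$ for at least $a/\lambda$ unpopular positions $\pi$. Counting pairs gives

$$|\Lambda(S)|\le\frac{kL/\lambda^6}{a/\lambda}\le\frac{L}{\lambda^3}.$$

We claim that $j\notin\Lambda(S)$ implies $\mathcal T(S)\le(1+\eta)a$. This is immediate if $S$ contains no heavy set, so assume that it contains one.

Let $P$ be the number of popular positions. The set $S\cap V(H_j)$ meets at most $P+a/\lambda$ positions. It also meets at least $a-z$ positions, so $P\ge a/2$. By (8) and Lemma 1(3), the heavy subsets of $S$ contribute at most

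$$e^{o(a)}\,2^{\xi}(1+\rho)^{P+a/\lambda}=(1+\rho)^{(1+o(1))P}\tag{9}$$

to $Z(G[S])$.

Some layer has $P'\ge P/D$ popular positions. At each of them, choose $w$ vertices of $S$ from distinct blocks. These $P'w$ vertices induce a graph with degrees at most $w-1+g^b$, and $g^b=o(w)$. Since $m=\rho\,\partial_\rho\ln Z$, integrating the last inequality in (1) gives

$$\ln Z(G[S])\ge\frac{P'w}{w+g^b}\ln\big(1+(w+g^b)\rho\big)\ge(1-o(1))\frac{P\lambda}{D}\ge\frac{1-o(1)}{1-\eta}\,P\ln(1+\rho).$$

Comparing with (9), the active set is heavy with probability at most $e^{-\Omega(a)}$. As $k\le a^2$, we obtain

$$\mathcal T(S)\le a+2\xi+ke^{-\Omega(a)}\le(1+\eta)a,$$

which proves the claim.

**Conclusion.** We have $\mathrm{OPT}\ge k\rho/(1+\rho)\ge(1-2\eta)\theta a\lambda$ and $\ln\Delta\le(1+2\eta)\lambda$. An algorithm with the stated ratio therefore has $\mathbb E\,\mathcal T(S)\ge(1+\epsilon/2)a$. Since $\mathcal T(S)\le Da$ always,

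$$\mathbb P(j\in\Lambda(S))\ge\frac{\epsilon/2-\eta}{D}\ge\frac2{\lambda^2}.$$

Lemma 3, applied with the constant $L$, gives NP = RP. ∎
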